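# Exponential Lower Bounds for Dominance-Based Branch and Bound on Random Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank dependent utility (RDU) can be maximized in a decision tree by branch and bound, the bound being the value of a lottery that stochastically dominates all remaining strategies. On small random complete binary trees, this method was observed to scale linearly. We prove that it is asymptotically exponential on such trees, and that richer bounds of the same kind do not repair it. Consider a tree with $n$ terminal nodes and independent uniform utilities. It has $2^{\sqrt n-1}$ strategies. With fair chance nodes, and for any continuous criterion strictly compatible with stochastic dominance, the search visits $2^{\Theta(\sqrt n)}$ nodes with high probability, whatever the branching order. For RDU with a regular weighting function (every power function is regular), and with fair or independent uniform probabilities, we then allow each bound to use polynomially many lotteries, chosen in the best possible way. With high probability, $2^{\sqrt n/\mathrm{polylog}\,n}$ nodes are still needed. No complexity assumption is used.

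## Introduction

A planner facing uncertainty must compare the lotteries induced by its strategies. Under expected utility, the best strategy in a decision tree is found by rolling back the tree. The RDU model (Quiggin, 1993) describes more attitudes towards risk, but rolling back is no longer valid for it. Jeantet and Spanjaard (2008) showed that maximizing RDU is NP-hard and proposed a branch and bound algorithm. For each partial strategy, it computes a lottery that stochastically dominates every completion, and uses the RDU of this lottery as an upper bound.

They tested the algorithm on random complete binary trees of depth 4 to 14. In this range the number of expanded nodes grew linearly with the size of the tree, and they reported a few hard instances at greater depth. They also observed that the bound applies to any criterion compatible with stochastic dominance. It is natural to ask whether the good behavior persists and, if it does not, whether a better branching order or a finer dominance bound would restore it. A small example shows what is at stake.

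**Example 1** *A chance node leads to $m$ equally likely decision nodes. Each offers utility $1/2$ for sure, or a fair draw between $0$ and $1$. Under expected utility, every strategy is worth $1/2$. However, a lottery dominating both options has mean at least $3/4$. With $f$ decisions still open, the bound is thus $1/2+f/(4m)$, and all $2^m$ strategies are enumerated. Yet they induce only $m+1$ distinct lotteries. A bound allowed to use $m+1$ lotteries would close the search at the root.*

The example relies on exact ties, and a modest improvement of the bound disposes of it. We show that on random trees the difficulty is typical and survives such improvements. For regular weighting functions, a search that uses $k$ lotteries per bound needs

$$2^{\sqrt n/(\log n\,(\log 4k)^{C})}$$

nodes with high probability, for a constant $C$ and all $k$ up to $2^{n^{a}}$, where $a>0$ is another constant. Exhaustive enumeration takes about $2^{\sqrt n}$ steps. Its exponent $1/2$ is therefore optimal within this family as long as $k=2^{n^{o(1)}}$.

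Later work has added a mixed integer formulation and an extension to influence diagrams (Jeantet and Spanjaard, 2011), a minimax regret variant (Jeantet, Perny, and Spanjaard, 2012), and complexity results for other criteria (Gilbert and Spanjaard, 2017; Brihaye et al., 2025). We know of no published lower bound for this search on random trees. The closest result in spirit is that of Chvátal (1980) for random knapsack problems. Our final counting step, which bounds the number of solutions covered by one leaf of the search, is classical (Jeroslow, 1974; Chvátal, 1980; Dey, Dubey, and Molinaro, 2021). Replacing one bounding point by several comes from multiobjective optimization (Ehrgott and Gandibleux, 2007). We also use the local utility functions of Machina (1982) and a recurrence of Pearl (1980).

The next two sections define the random model and the class of methods. We then treat bounds made of one lottery, and finally bounds made of several.

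## Random Decision Trees

A tree of *height* $h$ is complete and binary, with $h$ layers of decision nodes alternating with $h$ layers of chance nodes. Its root is a decision node. It has $n=4^h$ terminal nodes and $(n-1)/3$ decision nodes. The number of strategies satisfies $S_1=2$ and $S_{h+1}=2S_h^2$, so that $S_h=2^{\sqrt n-1}$.

Utilities are independent and uniform on $[0,1]$. For RDU, any other interval gives the same problem. At each chance node the two probabilities are $P$ and $1-P$, where $P$ is drawn from a law $\nu$ on $(0,1)$, independently of everything else. The source experiments do not specify $\nu$. We only assume that

$$\mathbb E\big[(P(1-P))^{-s}\big]<\infty\quad\text{for some }s>0 .$$

This covers the uniform law and *fair coins* ($P=1/2$). The *weight* of a node is the product of the probabilities on its path from the root. Logarithms are in base 2, and "with high probability" means with probability tending to 1 as $h\to\infty$.

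For a lottery $L$ on $[0,1]$, let $G_L(u)$ be the probability of a utility at least $u$. We identify a strategy with its lottery. Lottery $L$ *dominates* $L'$ if $G_L\ge G_{L'}$. For a nondecreasing weighting function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$,

$$RDU(L)=\int_0^1\varphi(G_L(u))\,du .$$

An optimal strategy depends on the whole tree, so we need statements that hold for all strategies at once. Fix $j\le h$ and call the subtrees of height $j$ *blocks*. Every strategy reaches $M=2^{h-j}$ blocks.

**Lemma 1** *Suppose that blocks are bad independently, each with probability at most $2^{-6}$. With probability at least $1-2^{-M}$, every strategy reaches at least $M/2$ blocks that are not bad.*

**Proof.** The decisions above the blocks can be made in $2^{M-1}$ ways. For each way, the probability of reaching more than $M/2$ bad blocks is at most $2^M2^{-3M}$. ∎

**Lemma 2** *There are an integer $D$ and a constant $a_0>0$, depending only on $\nu$, with the following properties. In a tree of height $h\ge1$, all weights are at least $2^{-Dh}$ with probability at least $1-2^{-8h}$. With high probability, all terminal weights are at most $n^{-a_0}$.*

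**Proof.** The sum of the $z$-th powers of the terminal weights has expectation $\big(2\,\mathbb E[P^z+(1-P)^z]\big)^h$. For the first claim, apply Markov's inequality with $z=-s$ and take $D$ large. For the second, take $z$ so large that the expectation is at most $4^{-h}$. The largest terminal weight then exceeds $2^{-h/z}$ with probability at most $2^{-h}$. ∎

## Dominance Certificates

A *box* is the set of strategies that avoid a given set of decision edges. The completions of a partial strategy form a box. Let $OPT$ be the optimal value of the criterion.

**Definition 1** *A $k$-certificate with tolerance $\delta$ is a family of boxes that covers all strategies, together with at most $k$ lotteries for each box, such that:*

- *every strategy in a box is dominated by one of the lotteries of that box;*
- *every one of these lotteries has value at most $OPT+\delta$.*

*Unless otherwise stated, $\delta=0$.*

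The leaves of the enumeration tree of Jeantet and Spanjaard form a 1-certificate. Indeed, a node is pruned only if its dominating lottery is no better than the incumbent, and a complete strategy dominates itself. A variant that keeps up to $k$ dominating lotteries, and bounds by the best of their values, produces a $k$-certificate.

The definition charges nothing for choosing the branching order, finding the lotteries or finding the optimum. A lower bound on the number of boxes therefore holds however these choices are made.

We use one property of boxes. Take a strategy and $m$ disjoint subtrees that it reaches. In each subtree, select two substrategies, labelled 0 and 1. For $x\in\{0,1\}^m$, let $\Delta_x$ use substrategy $x_i$ in subtree $i$ and be unchanged elsewhere. Forbidden edges act on each subtree separately. Hence *the vectors $x$ for which $\Delta_x$ lies in a given box form a subcube, if there are any*: some coordinates are fixed and the others are free.

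## Bounding with One Lottery

Give the probability laws on $[0,1]$ the distance $\|L-L'\|=\int_0^1|G_L-G_{L'}|$, which makes them a compact space. In this section the criterion is any continuous function $V$ on this space that is *strictly compatible with dominance*: $V(L)>V(L')$ whenever $L$ dominates $L'$ and $L\ne L'$.

This includes RDU for every continuous, strictly increasing $\varphi$. In particular it includes the weighting functions of Tversky and Kahneman (1992) and Prelec (1998) with their usual parameters.

**Proposition 1** *Assume fair coins, and let $V$ be as above. There are $c,\delta>0$ such that, with high probability, every 1-certificate with tolerance $\delta$ has at least $2^{c\sqrt n}$ boxes.*

**Proof.** We establish two properties.

(i) For some constants $j$ and $\alpha>0$, a block of height $j$ is *good* with probability at least $1-2^{-6}$. Here good means that each substrategy $\sigma$ has a *rival* $\sigma'$ with $\int_0^1(G_{\sigma'}-G_\sigma)^+\ge\alpha$.

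(ii) If an optimal strategy reaches at least $M/2$ good blocks, every 1-certificate with a small enough constant tolerance has $2^{\Omega(M)}$ boxes.

The proposition then follows from Lemma 1, since $M=2^{-j}\sqrt n$.

*Proof of (i).* Fix a threshold $u$. Let $c_i$ be the probability that a tree of height $i$ has a strategy whose utilities are all at least $u$. As in Pearl (1980),

$$c_0=1-u,\qquad c_{i+1}=1-(1-c_i^2)^2 .$$

Thus $c_{i+1}-c_i=c_i(1-c_i)(c_i^2+c_i-1)$. The number $c^*=(\sqrt5-1)/2$ is a fixed point, and $c_i\to1$ whenever $c_0>c^*$. Since $(c^*)^{12}<2^{-8}$, we can take $c_0$ slightly above $c^*$ with $c_0c_1\cdots c_{11}<2^{-8}$. We then take $j\ge12$ with $1-c_j<2^{-8}$.

Suppose that some $\sigma$ dominates all substrategies of a block. It must reach the largest utility of the block. It therefore enters the $j$ subtrees, of heights $0,\dots,j-1$, that hang off the chance nodes on the path to that utility.

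If some substrategy has all its utilities at least $u$, then so has $\sigma$. Each of these $j$ subtrees then admits such a strategy. Given the position and value of the largest utility, the other utilities are independent and uniform on a shorter interval. So this last event has probability at most $c_0\cdots c_{j-1}$. Altogether, $\sigma$ exists with probability at most

$$1-c_j+c_0\cdots c_{j-1}<2^{-7}.$$

When no such $\sigma$ exists, $\min_\sigma\max_{\sigma'}\int(G_{\sigma'}-G_\sigma)^+$ is positive. A small enough $\alpha$ gives (i).

*Proof of (ii).* By compactness, there is $\rho>0$ such that $V(L)\ge V(L')+\rho$ whenever $L$ dominates $L'$ and $\|L-L'\|\ge\alpha/8$. By uniform continuity, there is $\eta\in(0,1/8]$ such that lotteries at distance at most $2\eta$ differ in value by at most $\rho/3$. Set $\delta=\rho/3$.

Take $m=\lceil M/2\rceil$ good blocks reached by the optimal strategy. In each, label its substrategy 0 and a rival 1. Draw $x$ with independent coordinates, each equal to 1 with probability $\eta$. Call $x$ *light* if it has at most $2\eta m$ ones, which happens with probability at least $1/2$. Every block has weight $1/M$, so a light $x$ satisfies $V(\Delta_x)\ge OPT-\rho/3$.

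Consider a box containing $\Delta_x$ for some light $x$, and let $L$ be its lottery. Suppose that its subcube has at least $m/2$ free coordinates. The set $J$ of free coordinates with $x_i=0$ then has at least $m/4$ elements. For a given $u$, we may switch to the rival in exactly those blocks of $J$ where it is better at $u$, without leaving the box. Hence

$$G_L(u)\ge G_{\Delta_x}(u)+\frac1M\sum_{i\in J}\big(G_{\sigma_i'}(u)-G_{\sigma_i}(u)\big)^+ .$$

Integrating gives $\|L-\Delta_x\|\ge\alpha/8$. So $V(L)\ge OPT+2\rho/3$, a contradiction.

Every box that contains a light point thus fixes more than $m/2$ coordinates, and has probability at most $(1-\eta)^{m/2}$. At least $\frac12(1-\eta)^{-m/2}$ boxes are needed. ∎

An enumeration tree has at most $2^{\sqrt n-1}$ leaves, so the order $\sqrt n$ of the exponent is exact.

## Bounding with Several Lotteries

We now return to RDU and to a general law $\nu$. Call a weighting function $\varphi$ *regular* if it is continuous on $[0,1]$, is positive and twice continuously differentiable on $(0,1]$, and satisfies, for some $A\ge1$,

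$$\frac1A\le\frac{p\,\varphi'(p)}{\varphi(p)}\le A,\qquad p^2|\varphi''(p)|\le A\qquad(0<p\le1).$$

Every function $p^\gamma$ with $\gamma>0$ is regular. This includes the four functions used in the game show experiments of Jeantet and Spanjaard.

**Proposition 2** *Let $\varphi$ be regular. There are constants $a,C>0$, depending only on $\varphi$ and $\nu$, such that the following holds with high probability. For every $1\le k\le2^{n^a}$, every $k$-certificate has at least*

$$2^{\sqrt n/(\log n\,(\log4k)^C)}$$

*boxes. With fair coins, the factor $\log n$ can be omitted.*

The argument of the previous section no longer suffices, because a box can now devote different lotteries to different strategies. We shall instead find many decisions that are almost indifferent for RDU, but whose options differ at well separated utilities. Indifference will be measured by linearizing RDU around the optimum. As $\varphi'$ may vanish or blow up at 0, we first show that an optimal strategy gives enough probability to high utilities.

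**Lemma 3** *Let $\varphi$ be regular. There are constants $a_1,C_1>0$ such that, with high probability, the decumulative function $G^*$ of every optimal strategy satisfies $G^*(1-\beta)\ge\beta^{C_1}$ for all $\beta\in[n^{-a_1},1/2]$.*

**Proof.** Regularity gives $\varphi(p)\le p^{1/A}$ and $\varphi(p/8)\ge8^{-A}\varphi(p)$. Set $\kappa=8^{-A}/4$ and $u_i=1-(1-\kappa)^i$. Let $I$ be the largest integer with $\kappa^{AI}\ge n^{-a_0/2}$. Condition on the probabilities of the tree. By Lemma 2, we may assume that all terminal weights are at most $n^{-a_0}$.

Take $i<I$ and a power of two $p\in[n^{-a_0/2}/2,\,1]$. Among the strategies with $G_\Delta(u_i)\ge p$, if there are any, let $\Delta_{i,p}$ maximize $\int_0^{u_i}\varphi(G_\Delta)$. Ties are broken in a fixed order.

This strategy depends only on the utilities truncated at $u_i$. Given these truncated values, each utility that is at least $u_i$ exceeds $\bar u_i=(1+u_i)/2$ independently with probability $1/2$. Writing $p'=G_{\Delta_{i,p}}(u_i)\ge p$, the variable $G_{\Delta_{i,p}}(\bar u_i)$ has mean $p'/2$ and variance at most $n^{-a_0}p'/4$. By Chebyshev's inequality,

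$$G_{\Delta_{i,p}}(\bar u_i)\ge p/4$$

except with probability at most $8n^{-a_0/2}$. There are $O(\log^2n)$ pairs $(i,p)$, so with high probability this holds for all of them.

We show by induction that $\varphi(G^*(u_i))\ge\kappa^i$ for $i\le I$. The case $i=0$ is clear. If the claim holds for some $i<I$, then $G^*(u_i)\ge\kappa^{Ai}\ge n^{-a_0/2}$. Choose the power of two $p$ with $p\le G^*(u_i)<2p$. The optimal strategy is a candidate in the definition of $\Delta_{i,p}$, so it is no better than $\Delta_{i,p}$ on $[0,u_i]$. It must then be at least as good on $[u_i,1]$:

$$\int_{u_i}^1\varphi(G^*)\ \ge\ \tfrac12(1-u_i)\,\varphi(p/4)\ \ge\ 2\kappa(1-u_i)\,\varphi(G^*(u_i)).$$

Splitting the integral at $u_{i+1}$ bounds it from above by

$$(1-u_i)\big[\kappa\,\varphi(G^*(u_i))+\varphi(G^*(u_{i+1}))\big].$$

Hence $\varphi(G^*(u_{i+1}))\ge\kappa\,\varphi(G^*(u_i))$, which completes the induction.

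Finally, given $\beta\le1/2$, the least $i$ with $u_i\ge1-\beta$ is $O(\log(1/\beta))$. It is at most $I$ if $\beta\ge n^{-a_1}$ and $a_1$ is small enough. Then $G^*(1-\beta)\ge\kappa^{Ai}\ge\beta^{C_1}$ for a suitable $C_1$. ∎

**Proof of Proposition 2.** Let $t=2(\lfloor\log k\rfloor+1)$, so that $t\ge2$ and $2^{t/2}>k$. Implied constants depend only on $\varphi$ and $\nu$.

*Parameters.* A decision node of height 1 is a *bottom node*. It offers two lotteries, described by four utilities and two draws of $P$. We fix three constants.

- Choose $b\in(0,1/4)$ such that these six numbers all lie in $[2b,1-2b]$ with probability at least $1-2^{-6}$. Put $g_0=b^{C_1}$.
- Choose $\Lambda\ge1$ such that $1/\Lambda\le\varphi'\le\Lambda$ on $[g_0/2,1]$.
- Choose $\xi\le b^2/(2\Lambda^2)$, the reciprocal of an integer.

Let $j$ be the least integer with $2^j\ge C_2t^4$, where $C_2\ge1$ is a constant fixed below. Blocks have height $j$, and $M=2^{h-j}$. Set

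$$\varepsilon=\frac{b\xi}{36\Lambda t^2},\qquad \beta=2^{-8}4^{-j},\qquad g=\beta^{C_1},\qquad K=\frac{4A}{g^2}.$$

Note that $|\varphi''|\le K$ on $[g/2,1]$. Let $\theta$ be the largest reciprocal of an integer such that

$$\theta\le\frac{g\,g_0}{2}\qquad\text{and}\qquad\theta\le\frac{\varepsilon}{6K\,2^{Dj}}.\tag{1}$$

The quantities $2^j$, $1/\beta$ and $1/\theta$ are all $t^{O(1)}$. For $a$ small enough and $n$ large, we therefore have $\beta\ge n^{-a_1}$, $M\ge n^{1/4}$ and $1/\theta\le M/4$.

*Local utilities.* A *profile* is a nonincreasing function $H$ with values in $\{\theta,2\theta,\dots,1\}$ that is constant on each interval $((i-1)\theta,i\theta]$ and is at least $g_0$ on $[0,1-b]$. There are at most $4^{1/\theta}$ profiles. Each defines a strictly increasing utility function

$$v_H(u)=\int_0^u\varphi'(H(y))\,dy,$$

whose slopes on $[0,1-b]$ lie in $[1/\Lambda,\Lambda]$.

Fix $H$. At a bottom node, the *winner* is the lottery with the larger expectation of $v_H$, and the other lottery is the *loser*. Ties have probability zero. In each block, let $\sigma_H$ be the substrategy obtained by rolling back the expectation of $v_H$.

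*Switches.* A *window* is an interval $R=(i\xi,(i+1)\xi]\subseteq[0,1-b]$ with $i$ an integer. Cut it into $2t+1$ equal intervals, each open on the left and closed on the right. The $t$ even-numbered ones are *cells*, and the others are *buffers*. Each has length at least $\xi/(3t)$.

For a cell $c$ of $R$, a bottom node is an *$(R,c)$-switch* if:

- the expectations of $v_H$ under the winner and the loser differ by at most $\varepsilon$;
- exactly one of the four utilities lies in $R$, and it belongs to the loser, lies in $c$, and has probability at least $2b$ in that lottery.

A block is *$H$-good* if all its utilities are at most $1-\beta$, and there are a window $R$ and a power of two $\omega\ge2^{-Dj}$ with the following property. For every cell $c$ of $R$, the substrategy $\sigma_H$ reaches an $(R,c)$-switch whose weight within the block lies in $[\omega,2\omega)$.

We now prove three properties in turn.

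(i) For each profile $H$, a block is $H$-good with probability at least $1-2^{-6}$.

(ii) With high probability, the switches yield a large cube of nearly optimal strategies.

(iii) Each box of a $k$-certificate contains an exponentially small fraction of this cube.

*Proof of (i).* Call a bottom node *central* if its two draws of $P$ and the two utilities of its winner lie in $[2b,1-2b]$. Each of the following events fails with probability at most $2^{-8}$.

1. All utilities of the block are at most $1-\beta$. This follows from a union bound.
2. All weights within the block are at least $2^{-Dj}$. This is Lemma 2.
3. The substrategy $\sigma_H$ reaches at least $2^{j-2}$ central nodes. To see this, apply Lemma 1 inside the block, calling a bottom node bad if one of its six numbers is outside $[2b,1-2b]$. Note that $j\ge4$.

Condition on all the probabilities of the block and, at each bottom node, on the identity and the utilities of the winner. This determines $\sigma_H$ and events 2 and 3. The pairs of utilities of the losers remain independent. Each pair is uniform on the part of $[0,1]^2$ where the lottery does lose.

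Consider a central node. Let $e\in[2b,1-2b]$ be such that $v_H(e)$ is the expectation of $v_H$ under the winner. Since $4\xi\le b$, the interval $(e,e+4\xi]$ contains three windows. Let $R$ be the first of them that contains neither utility of the winner.

Write the loser as $(P,y;\,1-P,y')$, and fix $y$ in a cell $c$ of $R$. Then

$$0<P\,(v_H(y)-v_H(e))\le4\Lambda\xi\le2b^2/\Lambda .$$

As $y'$ decreases from $e$ to 0, the quantity $(1-P)(v_H(e)-v_H(y'))$ increases continuously from 0 to at least $4b^2/\Lambda$, with slope at most $\Lambda$. Moreover $\varepsilon\le2b^2/\Lambda$. Hence there is an interval of values $y'<e$, of length at least $\varepsilon/\Lambda$, for which the lottery loses by an amount in $(0,\varepsilon]$. The node is thus an $(R,c)$-switch with conditional probability at least

$$q=\frac{\xi}{3t}\cdot\frac{\varepsilon}{\Lambda}=\Omega(t^{-3}).$$

When events 2 and 3 hold, at least $\xi2^{j-2}/(Dj+1)$ of the central nodes reached by $\sigma_H$ share the same window $R$ and the same weight range $[\omega,2\omega)$. The conditional probability that some cell of $R$ has no switch among them is at most

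$$t\exp\!\Big(-\frac{q\,\xi\,2^{j-2}}{Dj+1}\Big)\ \le\ t\exp\!\Big(-\Omega\Big(\frac{C_2t}{\log(C_2t)}\Big)\Big).$$

The implied constant does not depend on $C_2$. For $C_2$ large enough, this bound is at most $2^{-8}$ for all $t\ge2$. Adding the four failure probabilities gives (i).

*Proof of (ii).* By (i) and Lemma 1, except with probability $4^{1/\theta}2^{-M}\le2^{-M/2}$, every strategy reaches at least $M/2$ $H$-good blocks, simultaneously for every profile $H$. There are only $O(n^a)$ values of $t$, so with high probability this holds for all of them. We also assume the conclusions of Lemmas 2 and 3. The rest of the proof is deterministic.

Let $\Delta^*$ be an optimal strategy, with decumulative function $G^*$. On $((i-1)\theta,i\theta]$, define $H$ as $G^*((i-1)\theta)$ rounded up to a positive multiple of $\theta$. Then

$$H\ge G^*,\qquad\int_0^1(H-G^*)\le2\theta .$$

By Lemma 3, $G^*\ge g_0$ on $[0,1-b]$, so $H$ is a profile. The same lemma gives $G^*\ge g$ on $[0,1-\beta]$.

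For each $H$-good block reached by $\Delta^*$, round its weight down to a power of two, multiply the result by $\omega$, and call the product $w$. The switches provided by this block have weights in $[w,4w)$. The block itself has weight at most $2^{Dj+1}w$.

By Lemma 2, $w$ takes at most $\lambda=Dh+2$ values. With fair coins it takes one value, and we put $\lambda=1$. So at least $\xi M/(2\lambda)$ of these blocks share the same pair $(R,w)$. Keep the $r$ lightest of them, where

$$r=\Big\lfloor\frac{\theta\,\xi M}{2\lambda}\Big\rfloor .$$

For $a$ small enough and $n$ large, $r\ge1$, and so $r\ge\sqrt n/(\lambda\,t^{O(1)})$. The blocks reached by $\Delta^*$ have total weight 1. The total weight $\mu$ of the kept blocks therefore satisfies

$$\mu\le\theta,\qquad\mu\le2^{Dj+1}rw.\tag{2}$$

In each kept block, replace the substrategy of $\Delta^*$ by $\sigma_H$, and select one of its switches for each cell. This gives $rt$ distinct switches. For $x\in\{0,1\}^{rt}$, let $\Delta_x$ take the loser at switch $i$ if $x_i=1$, and the winner otherwise. Write $G_x$ for its decumulative function. We claim that

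$$RDU(\Delta_x)\ge OPT-5\varepsilon rtw\qquad\text{for all }x.\tag{3}$$

Passing to $\sigma_H$ does not decrease the expectation of $v_H$, and taking the loser at a switch decreases it by at most $4w\varepsilon$. The expectation of $v_H$ under a lottery $L$ equals $\int\varphi'(H)\,G_L$. Consequently,

$$\int_0^1\varphi'(H)\,(G_x-G^*)\ge-4\varepsilon rtw .$$

The difference $G_x-G^*$ is at most $\mu$ in absolute value, and it vanishes above $1-\beta$. On $[0,1-\beta]$, the functions $G_x$, $G^*$ and $H$ all take values in $[g/2,1]$, by (1) and (2). On this interval, the mean value theorem gives

$$\big|\varphi(G_x)-\varphi(G^*)-\varphi'(H)(G_x-G^*)\big|\le K\mu\,(\mu+H-G^*).$$

The integral of the right-hand side is at most $3K\mu\theta$. By (1) and (2), this is at most $\varepsilon rw$, and (3) follows.

*Proof of (iii).* Consider a box of a $k$-certificate. Suppose that its subcube has more than $3rt/4$ free coordinates. Each cell has $r$ switches, so at least $t/2$ cells have at least $r/2$ free switches each.

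For each subset of these cells, set the free coordinates to 1 in the chosen cells and to 0 everywhere else. This produces at least $2^{t/2}>k$ strategies of the box. Two of them, say $\Delta_x$ and $\Delta_{x'}$, are dominated by the same lottery $L$ of the certificate.

Take a cell $c$ that is chosen for one of them and not for the other. The only utilities of selected switches that lie in $c$ belong to the losers of the $(R,c)$-switches. The two strategies thus give to $c$ probabilities that differ by at least

$$(r/2)\cdot w\cdot2b=brw .$$

No selected switch has a utility in a buffer. So $G_x-G_{x'}$ is constant on each of the two buffers adjacent to $c$, and these two constants differ by at least $brw$. After exchanging $x$ and $x'$ if necessary, we have $G_x\ge G_{x'}+brw/2$ throughout one buffer.

On this buffer $G_{x'}\ge g_0-\theta\ge g_0/2$, and $\varphi'\ge1/\Lambda$ on $[g_0/2,1]$. Since $L$ dominates both strategies,

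$$RDU(L)\ \ge\ RDU(\Delta_{x'})+\frac{\xi}{3t}\cdot\frac{brw}{2\Lambda}\ =\ RDU(\Delta_{x'})+6\varepsilon rtw .$$

By (3), this exceeds $OPT$, contrary to the definition of a certificate. Each box therefore contains at most $2^{3rt/4}$ of the $2^{rt}$ strategies $\Delta_x$.

It follows that the certificate has at least $2^{rt/4}$ boxes. Since $r\ge\sqrt n/(\lambda\,t^{O(1)})$ and $2\le t\le(\log4k)^2$, this is the stated bound. ∎

**Corollary 1** *Let $\varphi$ be regular. With high probability, the following statements hold.*

1. *The algorithm of Jeantet and Spanjaard visits $2^{\Omega(\sqrt n/\log n)}$ nodes, whatever its branching order and initial incumbent.*
2. *A search that branches on decision edges and bounds with at most $k=n^{O(1)}$ dominating lotteries per node visits at least $2^{\sqrt n/(\log n)^{O(1)}}$ nodes. For $k=2^{n^{o(1)}}$, it visits $2^{n^{1/2-o(1)}}$ nodes.*
3. *Any list of lotteries of value at most $OPT$, such that every strategy is dominated by one of them, has more than $2^{n^a}$ members.*

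**Proof.** The first two items are special cases of Proposition 2. For the third, such a list is a certificate with a single box, which Proposition 2 excludes for $k\le2^{n^a}$. ∎

The third item places no restriction on branching. It applies even if the search splits the strategies into arbitrary subsets, provided that each subset is discarded by a dominance bound.

## Conclusion

On the random complete binary trees studied here, hard instances of the dominance-based search become the rule as the depth grows. With fair coins, this holds for every continuous criterion strictly compatible with dominance, even when a small constant error is tolerated. For RDU with a regular weighting function, neither the branching order nor polynomially many lotteries per bound can lower the exponent $1/2$ of exhaustive enumeration.

These results are asymptotic. Our constants are too weak to say anything about depths up to 14, and we have not optimized $a$ and $C$. Proposition 2 also leaves out weighting functions with infinite slope at 1, for which only Proposition 1 is available.

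Finally, the lower bounds concern a family of methods and do not show that the problem itself is hard on average. They hold even for $\varphi(p)=p$, where rolling back takes linear time. An efficient exact method for these random trees must therefore use more about the criterion than its compatibility with stochastic dominance. Bounds based on linearizing $\varphi$, such as linear programming relaxations, are not covered by our results and are natural candidates.
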